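# Lower Bounds for the Convexification of Strongly Quasiconvex Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal point method of Iusem and Lara solves pseudomonotone equilibrium problems whose bifunction is strongly quasiconvex in its second argument, with modulus $\gamma$, and satisfies a Lipschitz-type condition with constant $\eta<\gamma/12$. Its subproblems are nonconvex. We determine, in dimension $n\ge2$, how far they can be made convex by passing to an equivalent bifunction. If the gradient in the second argument is $\kappa\gamma$-Lipschitz, a shift followed by a power of order $\kappa^3$ gives convexity, and this order is optimal. For unconstrained minimization and arbitrary increasing transformations, the least order to which the resulting convex function vanishes at the solution is, in the worst case, $\kappa^{5/2+o(1)}$ for $n=2$, $\kappa^{3+o(1)}$ for $n=3$ and $\Theta(\kappa^3)$ for $n\ge4$. If we allow any bifunction on $\mathbb R^n$ which is convex in its second argument, has the same solutions on all segments and keeps the method's other assumptions, the best ratio $\eta/\gamma$ is $\Theta(\kappa)$ in the worst case. For every modulus of continuity of the gradient weaker than Lipschitz, there is a problem covered by the method for which no such bifunction is of Lipschitz type.

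**Keywords** Proximal point algorithms · Equilibrium problems · Strong quasiconvexity · Convexifiability · Lower bounds

## 1 Introduction

The equilibrium problem, which goes back to Ky Fan [9] and to Blum and Oettli [3], is a common format for minimization problems, variational inequalities and games. Many algorithms for it require the bifunction $f$ to be convex in its second argument and to satisfy Mastroeni's Lipschitz-type condition with some constant $\eta$ (see [18,19]).

Iusem and Lara [13] proved that a proximal point method still converges for pseudomonotone $f$ when convexity is replaced by strong quasiconvexity with modulus $\gamma>12\eta$. Their theorem has since been extended to relaxed-inertial methods [11] and to Hadamard spaces [8]. Its drawback is that each iteration calls for a global minimizer of a nonconvex function (for minimization problems, inexact alternatives are studied in [1]).

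To motivate their setting, the authors of [13] point to fractional programs with no known convex reformulation, and to the fact that natural preferences need not have a concave utility. This suggests a question. Can their theorem be improved by first replacing $f$ with an equivalent bifunction which is convex in its second argument, and at what price?

In this paper, we answer the question for two notions of equivalence: increasing transformations of the values, and equality of the solution sets on all segments. Let $n\ge2$. In (a)–(c), the gradient of $f(x,\cdot)$ is assumed to be $\kappa\gamma$-Lipschitz, with $\kappa\ge1$.

- (a) After subtraction of its minimum, $f(x,\cdot)$ becomes convex when raised to the power $1+4\kappa^3$. The order $\kappa^3$ is optimal.
- (b) For minimization on $\mathbb R^n$, an increasing transformation which gives convexity may be forced to make the function very flat at the solution. The least order of vanishing is, in the worst case, $\kappa^{5/2+o(1)}$ for $n=2$, $\kappa^{3+o(1)}$ for $n=3$ and $\Theta(\kappa^3)$ for $n\ge4$. In our examples, every such transformation destroys the linear convergence of the method with bounded parameters.
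- (c) On $\mathbb R^n$ there is always a bifunction, convex in its second argument and with the same solutions on all segments, which keeps the assumptions of [13] except $12\eta<\gamma$. The best ratio $\eta/\gamma$ is of order $\kappa$ in the worst case, even if the original ratio is arbitrarily small.
- (d) Lipschitz continuity of the gradient is the exact threshold. For any modulus of continuity $\omega$ with $\omega(t)/t\to+\infty$ as $t\to0$, some problem covered by [13] admits no such convex bifunction of Lipschitz type, even near its solution.

Convexification by increasing transformations is a classical subject. De Finetti [6] and Fenchel [10] showed that it can fail, and Krylov [15] gave a smooth example in which smooth transformations fail even locally. Criteria are given in [2,5,10,14]. In particular, a $C^2$ function with positively curved level sets and no critical points can be convexified on compact convex sets (see [14,17]). The upper bound in (a) is a short consequence of Fenchel's criterion and of an inequality of Korablev's type (see [12, Proposition 43]). Our main contributions are the lower bounds, the planar upper bound in (b), and example (d). We know of no earlier results of these kinds.

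Several tools are borrowed. The construction in Sect. 3 follows the pattern of Whitney's example [21], with the level sets kept convex, and it uses the familiar logarithmic cutoff which makes a mixed derivative much larger than the pure ones (cf. [7]). Nested convex sets which advance in one direction at a time appear in [4]. Counting near-critical values is an idea of Yomdin [22].

For $n=2,3$ we determine the exponent in (b), but not the exact order. We do not consider changes of variables or additional variables.

Section 2 fixes the notation and gives a way of building strongly quasiconvex functions. Section 3 recalls the method and proves (a) and (b). Section 4 contains the examples which prove (c) and (d).

## 2 Preliminaries and Basic Definitions

Unless stated otherwise, $n\ge2$. We write $e_1,\dots,e_n$ for the canonical basis, $|E|$ for the Lebesgue measure of $E\subseteq\mathbb R$, and $\nabla^2h(x)[w]:=\langle\nabla^2h(x)w,w\rangle$. Smooth means $C^\infty$.

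A function $h$ is *strongly quasiconvex* on a convex set $K$ with modulus $\gamma>0$ (see [20]) if, for all $x,y\in K$ and $\lambda\in[0,1]$,
$$h(\lambda y+(1-\lambda)x)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2.\tag{2.1}$$
If $K$ is nonempty and closed and $h$ is lower semicontinuous, then $h$ has a unique minimizer on $K$ [16, Corollary 3]. If $h$ is differentiable, letting $\lambda\to0$ gives
$$h(y)\le h(x)\ \Longrightarrow\ \langle\nabla h(x),y-x\rangle+\frac\gamma2\|y-x\|^2\le0.\tag{2.2}$$
Thus the sublevel set through $x$ lies in a ball of radius $\|\nabla h(x)\|/\gamma$. Moreover, $x$ minimizes $h$ on a convex subset $C$ of $K$ containing $x$ if and only if $\langle\nabla h(x),y-x\rangle\ge0$ for all $y\in C$.

For $\kappa\ge1$, let $\mathcal F_n(\kappa)$ be the class of functions $h:\mathbb R^n\to\mathbb R$ with $h(0)=0=\min h$ which, for some $\gamma>0$, are strongly quasiconvex with modulus $\gamma$ and have a $\kappa\gamma$-Lipschitz gradient. Integration along rays, using (2.2) with $y=0$, gives
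$$\frac\gamma4\|x\|^2\le h(x)\le\frac{\kappa\gamma}2\|x\|^2.\tag{2.3}$$

**Definition 2.1** A *convex rescaling* of $h\in\mathcal F_n(\kappa)$ is a convex function $F=\varphi\circ h$, where $\varphi:[0,+\infty[\,\to\mathbb R$ is strictly increasing and $\varphi(0)=0$. No regularity of $\varphi$ is assumed.

All our examples are built in the same way. Fix $1\le d\le n-1$, put $x':=(x_1,\dots,x_d)$, and denote the points of $\mathbb R^d\times\mathbb R$ by $(\tau,\nu)$. Subscripts $\tau$ and $\nu$ indicate partial derivatives.

**Definition 2.2** A *profile with slope* $\rho>0$ is a function $H(\tau,\nu)=\nu+V(\tau,\nu)$, with $V$ smooth and compactly supported in $\mathbb R^d\times\,]0,+\infty[$, such that at every point $H_\nu\ge\rho$ and
$$\nabla^2H[(\xi,s)]\ge-H_\nu\|\xi\|^2\quad\text{whenever }\langle\nabla H,(\xi,s)\rangle=0.\tag{2.4}$$

**Lemma 2.1** *Let $\nu+V_j$ be countably many profiles with slope $\rho$, where the $V_j$ have disjoint supports. Then $h(x):=\|x\|^2+\sum_jV_j(x',\|x\|^2)$ is strongly quasiconvex on $\mathbb R^n$ with modulus $\rho$, and $h(0)=0=\min h$.*

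*Proof* Finite sums of the $V_j$ give profiles, and the conclusions pass to pointwise limits. So we may assume that $h(x)=H(x',\|x\|^2)$ for a single profile $H$. Since $H(\tau,0)=0$, we have $h\ge0=h(0)$.

Take $x,y\in\mathbb R^n$, put $t=\max\{h(x),h(y)\}$, and define a smooth function $U$ on $\mathbb R^d$ by $H(\tau,U(\tau))=t$. Differentiating twice and using (2.4), we get $\nabla^2U[\xi]\le\|\xi\|^2$. Hence $G(z):=\|z\|^2-U(z')$ is strongly convex with modulus $1$. Since $G(x),G(y)\le0$, the point $z=\lambda y+(1-\lambda)x$ satisfies $G(z)\le-\lambda(1-\lambda)\|x-y\|^2/2$. Finally,
$$h(z)=H(z',U(z')+G(z))\le t+\rho\,G(z).\qquad\square$$

Suppose that $\nu+V$ is a profile and that $V$ is supported in $\mathbb R^d\times\,]1,4[$. Lemma 2.1 applies to $V_j(\tau,\nu)=4^{-j}V(2^j\tau,4^j\nu)$, $j\ge0$ (see Lemma 2.2(a) below), and we say that the resulting $h$ is *generated* by the profile. It is smooth away from the origin, equals $\|x\|^2$ for $\|x\|\ge2$, and satisfies
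$$h(x/2)=h(x)/4\quad\text{for }\|x\|\le2.\tag{2.5}$$
Consequently, a bound for $\|\nabla^2h\|$ on $\{1\le\|x\|\le2\}$ is a Lipschitz constant for $\nabla h$ on $\mathbb R^n$.

**Lemma 2.2**

- (a) *Condition (2.4) is preserved when $H$ is replaced by $t_0+aH\big((\tau-\tau^0)/\ell,(\nu-\nu_0)/\ell^2\big)$ with $a,\ell>0$.*
- (b) *If $W$ is smooth, $W_\nu>0$ and $W-\nu$ has compact support, then $W(\tau/A,\nu)$ satisfies (2.4) for all large $A$.*
- (c) *Let $V^\varepsilon$ be smooth functions with $\|\nabla_\tau^2V^\varepsilon\|\le1/4$, with uniformly bounded Hessians, and with $\nabla V^\varepsilon\to0$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, $H=\nu+V^\varepsilon$ satisfies (2.4) and $H_\nu\ge1/2$.*

*Proof* Part (a) is the chain rule. In (2.4) we have $s=-\langle\nabla_\tau H,\xi\rangle/H_\nu$. In case (b), compactness therefore gives $|\nabla^2W[(\xi,s)]|\le CW_\nu\|\xi\|^2$, and the dilation divides $C$ by $A^2$. In case (c), $s=o(1)\|\xi\|$, so $\nabla^2H[(\xi,s)]\ge-(1/4+o(1))\|\xi\|^2$, while $H_\nu\to1$ uniformly. $\square$

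## 3 Convex Rescalings of Equilibrium Problems

Given a nonempty closed convex set $K\subseteq\mathbb R^n$ and a real bifunction $f$, we write
$$S(K,f):=\{x\in K:\ f(x,y)\ge0\ \text{ for all } y\in K\}.$$
The assumptions of [13] are as follows.

- (A1) $f$ is upper semicontinuous in its first argument and lower semicontinuous in its second.
- (A2) $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (A3) $f$ is jointly lower semicontinuous.
- (A4) All the functions $f(x,\cdot)$ are strongly quasiconvex with a common modulus $\gamma>0$.
- (A5) For some $\eta>0$ and all $x,y,z$, $\ f(x,z)\le f(x,y)+f(y,z)+\eta(\|x-y\|^2+\|y-z\|^2)$.
- (A6) $12\eta<\gamma$.

**Algorithm 1** ([13]) Given $x^1\in K$ and parameters $\beta_k>0$, choose
$$x^{k+1}\in\operatorname*{argmin}_{y\in K}\Big(f(x^k,y)+\frac1{2\beta_k}\|y-x^k\|^2\Big).$$

By [13, Theorem 3.1], if (A1)–(A6) hold and $1/(\gamma-8\eta)<\beta_k<1/(4\eta)$ for all $k$, then $\{x^k\}_k$ converges to the unique point of $S(K,f)$.

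**Remark 3.1** (i) Assumptions (A2) and (A5) give $f(x,x)=0$.

(ii) Let $h$ be differentiable and strongly quasiconvex on $\mathbb R^n$, with minimizer $0$. Then $f_h(x,y):=h(y)-h(x)$ satisfies (A1)–(A6) for every $\eta\in\,]0,\gamma/12[$. Here $x^k=x^{k+1}+\beta_k\nabla h(x^{k+1})$, so (2.2) gives $\|x^{k+1}\|\le\|x^k\|/(1+\gamma\beta_k/2)$. For the parameters above, this factor is below $2/3$. All our examples are of the form $f_h$.

We begin with the upper bounds. The next lemma is a version of Fenchel's criterion [10], and it allows $n=1$.

**Lemma 3.1** *Let $K$ be closed and convex with nonempty interior. Let $h$ be strongly quasiconvex on $K$ with modulus $\gamma$ and minimizer $\bar x$, with a $\kappa\gamma$-Lipschitz gradient on $K$, $\kappa\ge1$. Let $\varphi$ be continuous and strictly increasing on $[h(\bar x),+\infty[$, and $C^2$ in the interior of this interval. If*
$$\varphi''(h(x))\,\|\nabla h(x)\|^2\ge\kappa^2\gamma\,\varphi'(h(x))\quad\text{for all }x\in K\setminus\{\bar x\},\tag{3.1}$$
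*then $\varphi\circ h$ is convex on $K$.*

*Proof* Let $x\ne\bar x$ be an interior point at which $\nabla h$ is differentiable. By (2.2), $u:=\nabla h(x)/\|\nabla h(x)\|$ is defined. Let $v\perp u$ be a unit vector. Applying (2.1) to $x\pm sv$ with $\lambda=1/2$ and letting $s\to0$, we get $\nabla^2h(x)[v]\ge\gamma$. The restriction of the Hessian to the span of $u$ and $v$ has determinant $\Delta\ge-\kappa^2\gamma^2$. Completing the square,
$$\nabla^2h(x)[u+sv]\ge\frac{\Delta}{\nabla^2h(x)[v]}\ge-\kappa^2\gamma\quad\text{for all }s\in\mathbb R.$$
Thus $\nabla^2h(x)[w]\ge-\kappa^2\gamma\langle u,w\rangle^2$ for all $w$. For $n=1$ this inequality is immediate.

By (3.1) and Rademacher's theorem, the Hessian of $\varphi\circ h$ is positive semidefinite almost everywhere. Its gradient is locally Lipschitz on $\operatorname{int}K\setminus\{\bar x\}$, so mollification shows that it is locally convex there. On a line through $\bar x$, it is convex on each side of $\bar x$ and minimal at $\bar x$, hence convex. Continuity extends convexity to $K$. $\square$

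**Proposition 3.1** *Let $h$ be strongly quasiconvex with modulus $\gamma$ on a nonempty closed convex set $K$, with a $\kappa\gamma$-Lipschitz gradient on $K$, $\kappa\ge1$. Then $(h-\min_Kh)^p$ is convex on $K$ for every $p\ge1+4\kappa^3$.*

*Proof* Working in the affine hull of $K$, we may assume that $\operatorname{int}K\neq\emptyset$. By (2.2), $\|x-\bar x\|\le2\|\nabla h(x)\|/\gamma$. Hence
$$h(x)-h(\bar x)\le\|\nabla h(x)\|\|x-\bar x\|+\frac{\kappa\gamma}2\|x-\bar x\|^2\le\frac{4\kappa}\gamma\|\nabla h(x)\|^2.$$
This gives (3.1) for $\varphi(t)=(t-h(\bar x))^p$. $\square$

**Corollary 3.1** *Suppose that (A1)–(A6) hold and that each $f(x,\cdot)$ has a $\kappa\gamma$-Lipschitz gradient on $K$, $\kappa\ge1$. Put $p=1+4\kappa^3$, $f_*(x)=\min_Kf(x,\cdot)$ and*
$$\tilde f(x,y):=(f(x,y)-f_*(x))^p-(-f_*(x))^p.$$
*Then $\tilde f$ is pseudomonotone and convex in its second argument, and $S(K,\tilde f)=S(K,f)$. Every step of Algorithm 1 for $f$ with $f(x^k,x^{k+1})>f_*(x^k)$ is also a step for $\tilde f$, with a different parameter.*

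*Proof* Convexity is Proposition 3.1, and $\tilde f$ has the same sign as $f$. For the last claim, divide $\beta_k$ by $p(f(x^k,x^{k+1})-f_*(x^k))^{p-1}$. The two subproblems then have the same first-order condition at $x^{k+1}$, and for the convex one this condition is sufficient. $\square$

In the plane, there are better transformations than powers.

**Proposition 3.2** *There is an absolute constant $C$ such that every $h\in\mathcal F_2(\kappa)$ has a convex rescaling $F$ with $\|x\|^{C\kappa^{5/2}}=O(F(x))$ as $x\to0$.*

*Proof* Multiply $h$ by a constant so that $\kappa\gamma=1$. For $t>0$, put
$$C_t=\{h\le t\},\qquad R(t)=\max_{x\in C_t}\|x\|,\qquad G(t)=\min\{\|\nabla h(x)\|:h(x)=t\}.$$
These level sets are compact and contain no critical point, so $G$ is positive and continuous. By (2.2) and $\nabla h(0)=0$,
$$R(t)/(2\kappa)\le G(t)\le R(t).\tag{3.2}$$
Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=\exp\big(-\kappa\int_t^1G^{-2}\big)$. By Lemma 3.1, $F=\varphi\circ h$ is a convex rescaling. It remains to estimate the integral.

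Fix $R>0$ and $0<r\le R$. Let $J_R=\{t:R/2<R(t)\le R\}$ and $E_r=\{t\in J_R:G(t)\le r\}$. Take $t,t'\in E_r$ with $t'\ge t+2r^2$. Choose $x$ with $h(x)=t$ and $\|\nabla h(x)\|\le r$, and let $u=\nabla h(x)/\|\nabla h(x)\|$. Then $h(x+ru)\le t+3r^2/2$, so $x+ru\in C_{t'}$.

Let $B$ be the closed disc of radius $R$ about the origin. The set $C_t+B$ lies in the half-plane $\{z:\langle u,z-x\rangle\le R\}$. The larger set $C_{t'}+B$ contains $x+ru+B$, which has a cap of height $r$ outside that half-plane. This cap has area at least $r\sqrt{rR}$.

All these sets lie in $2B$. Hence a $2r^2$-separated subset of $E_r$ has at most $1+4\pi(R/r)^{3/2}\le14(R/r)^{3/2}$ points. Taking a maximal such subset, we get
$$|E_r|\le56\,r^2(R/r)^{3/2}.$$
By (3.2), $R/(4\kappa)<G\le R$ on $J_R$. Summing over the sets where $r/2<G\le r$, with $r=2^{-i}R$, we obtain
$$\int_{J_R}G^{-2}\le224\sum_{1\le2^i<4\kappa}2^{3i/2}\le C'\kappa^{3/2},$$
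with $C'$ absolute. By (2.3), $R(t)\ge\sqrt{2t}$. So, as $t\to0$, the interval $[t,1]$ is covered by at most $\ln(1/t)+O(1)$ sets $J_R$ with $R$ a power of $2$. Therefore $t^{C'\kappa^{5/2}}=O(\varphi'(t))$. Integrating and using (2.3) completes the proof. $\square$

We turn to the lower bounds. For $\mu>0$, consider the following property of a level $t$:
$$\text{there exist }x,w\in\mathbb R^n\text{ with }\ h(x)=t\ \text{ and }\ \nabla^2h(x)[w]<-\mu\langle\nabla h(x),w\rangle^2.\tag{3.3}$$

**Lemma 3.2** *Let $h$ be generated by a profile, with $h(re_1)=r^2$ for $r\ge0$. Suppose that (3.3) holds for all $t$ in a set $E\subseteq\,]1,4[$ of positive measure. Then every convex rescaling satisfies $F(x)=O(\|x\|^{\mu|E|})$ as $x\to0$. Moreover, $h^p$ is not convex for $0<p\le\mu$.*

*Proof* Let $F=\varphi\circ h$. The function $\Psi(r):=F(re_1)=\varphi(r^2)$ is convex and strictly increasing for $r\ge0$. Its right derivative $\Psi'_+$ is therefore positive and nondecreasing for $r>0$, and $\Lambda(t):=\ln\Psi'_+(\sqrt t)$ is nondecreasing.

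At almost every $t$, $\Lambda$ is differentiable. At such a point, $\varphi$ has a second-order Taylor expansion with $\varphi'(t)>0$ and $\varphi''(t)/\varphi'(t)=\Lambda'(t)-1/(2t)$. If $h(x)=t$, convexity of $F$ gives
$$\varphi'(t)\nabla^2h(x)[w]+\varphi''(t)\langle\nabla h(x),w\rangle^2\ge0.$$
By (3.3), $\Lambda'>\varphi''/\varphi'>\mu$ almost everywhere on $E$. For $\varphi(t)=t^p$, this forces $p>\mu$.

By (2.5), property (3.3) holds on $4^{-j}E$ with $4^j\mu$ in place of $\mu$. Since $\Lambda$ is nondecreasing, $\Lambda(4^{1-j})-\Lambda(4^{-j})\ge\mu|E|$ for all $j\ge0$. Thus $\Psi'_+(2^{-j})\le e^{-j\mu|E|}\Psi'_+(1)$, and so $\Psi(r)\le r\Psi'_+(r)=O(r^{\mu|E|})$. Now use $F(x)=\Psi(\sqrt{h(x)})$ and (2.3). $\square$

The next construction first produces many levels on which the gradient is small somewhere. It then inserts a mixed second derivative of size one at those places, almost without changing the curvature of the level sets.

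**Proposition 3.3** *Let $d=\min\{n-1,3\}$, let $N\ge4$ be even, and put $m=\min\{N^4,(N/2)^{d+2}\}$. There are $L,c>0$, depending only on $N$ and $d$, with the following property. For every $k\ge1$ and $\rho=N^{-2k}$, some $h\in\mathcal F_n(2L/\rho)$ satisfies the hypotheses of Lemma 3.2 with*
$$\mu=\frac1{9\rho^3},\qquad|E|=c\Big(\frac m{N^4}\Big)^k.$$

*Proof* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ which is nonincreasing on $[0,+\infty[$, equals $1$ on $[-1,1]$ and is supported in $]-2,2[$.

*Step 1: cells.* Put
$$W(\tau,\nu)=\nu-(1-N^{-2})\,\nu\,\chi(\nu/2)\prod_{l=1}^d\chi(\tau_l/A).$$
Then $W_\nu\ge N^{-2}$, and $W=\nu/N^2$ on $[-A,A]^d\times[-2,2]$. By Lemma 2.2(b), we can fix $A$ so that $W$ satisfies (2.4).

A *cell* of $H$, of size $\ell$ and slope $a$, is a box $\{\|\tau-\tau^0\|_\infty\le A\ell,\ |\nu-\nu_0|\le2\ell^2\}$ on which $H=t_0+a(\nu-\nu_0)$. Its *core* is the interval $[t_0-a\ell^2,t_0+a\ell^2]$. We start from $H=\nu$ with one cell, centered at $(0,2)$. Its size $\ell_0<1$ is so small that the cell lies in $\{\|\tau\|\le1/2\}\times\,]1,4[$. All changes of $H$ will take place inside this cell.

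*Step 2: refinement.* Given a cell, split the cube $\|\tau-\tau^0\|_\infty\le A\ell$ into $(N/2)^d$ equal subcubes, numbered from $0$. For $0\le i<N^4$, put
$$\nu_i=\nu_0-\ell^2+(2i+1)\ell^2/N^4,\qquad t_i=t_0+a(\nu_i-\nu_0).$$
(Here and in Step 3, $\tau^0,\nu_0,t_0$ always refer to the given cell, and the subscript or superscript $i$ to the new points.) Keep the index $i$ if its remainder modulo $4N^2$ is the number of a subcube, and let $\tau^i$ be the center of that subcube. Exactly $m$ indices are kept.

Let $\ell'=\ell/N$. The boxes $\{\|\tau-\tau^i\|_\infty<2A\ell',\ |\nu-\nu_i|<4\ell'^2\}$ lie in the cell. They are disjoint, because two indices with the same subcube satisfy $|\nu_i-\nu_j|\ge8\ell'^2$. On the $i$th box, replace $H$ by
$$t_i+a\ell'^2\,W\big((\tau-\tau^i)/\ell',(\nu-\nu_i)/\ell'^2\big).\tag{3.4}$$
This agrees with the old $H$ near the boundary of the box, satisfies (2.4) by Lemma 2.2(a), and has $\nu$-derivative at least $a/N^2$. We obtain $m$ cells of size $\ell/N$ and slope $a/N^2$. Their cores are nonoverlapping subintervals of the old core, each of relative length $N^{-4}$.

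Refine all cells in this way $k$ times. Every cell has $a=\ell^2/\ell_0^2$, so the first and second derivatives of (3.4) are bounded by a fixed multiple of $a/\ell'^2=N^2/\ell_0^2$. These bounds do not accumulate, since each step replaces an affine piece. We end with $m^k$ disjoint cells of slope $\rho$, and $H_\nu\ge\rho$ everywhere. The union $E$ of their cores has measure $2\ell_0^2(m/N^4)^k$.

*Step 3: mixed derivatives.* For an integer $M\ge3$ and $z=(\tau,\nu)$, let
$$Z(z)=\chi\Big(\frac{2\ln\max\{\|z\|,1\}}{\ln M}\Big),\qquad T(z)=\tau_1\nu\,Z(z).$$
The function $T$ is smooth, equals $\tau_1\nu$ on the unit ball and is supported in $\{\|z\|<M\}$. The $j$th derivatives of $Z$ are $O(\|z\|^{-j}/\ln M)$ for $j=1,2$. Hence
$$\nabla^2T=Z\,\nabla^2(\tau_1\nu)+O(1/\ln M).$$
Fix $M$ so large that $\|\nabla_\tau^2T\|\le\rho/4$ and $\|\nabla^2T\|\le2$.

In each final cell, take a small $\varepsilon\in\,]0,\rho^2]$ and the new points
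$$\nu_i=\nu_0+i\varepsilon,\qquad\tau^i=\tau^0+2M\varepsilon\,(i\bmod2M)\,e_1,\qquad i\in\mathbb Z,\ |i|\le\ell^2/\varepsilon.$$
They are at mutual distance at least $2M\varepsilon$. Add to $H$ the functions $\varepsilon^2T\big((\tau-\tau^i)/\varepsilon,(\nu-\nu_i)/\varepsilon\big)$. Their supports are disjoint and, for small $\varepsilon$, lie in the cell. Lemma 2.2(c) applies to their sum divided by $\rho$. So for small $\varepsilon$, the new $H$ is a profile with slope $\rho/2$, and its first and second derivatives are bounded independently of $k$.

*Step 4: conclusion.* Let $h$ be generated by $H$. For $1\le\|x\|\le2$ and $\zeta=(w',2\langle x,w\rangle)$,
$$\langle\nabla h(x),w\rangle=\langle\nabla H,\zeta\rangle,\qquad\nabla^2h(x)[w]=\nabla^2H[\zeta]+2H_\nu\|w\|^2.\tag{3.5}$$
Hence $\nabla h$ has a Lipschitz constant $L$ independent of $k$, and $h\in\mathcal F_n(2L/\rho)$. Since $H=\nu$ for $\|\tau\|>1/2$, we have $h(re_1)=r^2$.

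Let $t\in E$. In some final cell, $t=t_0+\rho(\nu-\nu_0)$, with $|\nu-\nu_i|<\varepsilon$ for some $i$. At $(\tau^i,\nu)$ we have
$$H=t,\qquad H_\nu=\rho,\qquad\nabla_\tau H=(\nu-\nu_i)e_1,\qquad\nabla^2H[(\xi,s)]=2\xi_1s.$$
Take $x=(\tau^i,0,\dots,0,x_n)$ with $\|x\|^2=\nu$ and $x_n\ge\sqrt3/2$. Choose $w=e_1+w_ne_n$ with $2\langle x,w\rangle=-3\rho$. Since $|x_1|\le1/2$ and $\rho\le1/16$, we have $\|w\|^2\le2$. By (3.5),
$$\nabla^2h(x)[w]\le-6\rho+4\rho=-2\rho,\qquad|\langle\nabla h(x),w\rangle|\le\varepsilon+3\rho^2\le4\rho^2.$$
This gives (3.3) with $\mu=1/(9\rho^3)$. $\square$

We can now state the first main result.

**Theorem 3.1** *Let $n\ge2$. Put $\sigma=5/2$ if $n=2$, and $\sigma=3$ if $n\ge3$. There are absolute constants $c,C>0$ such that the following hold.*

- (i) *For every $h\in\mathcal F_n(\kappa)$, $h^p$ is convex when $p\ge1+4\kappa^3$. For all large $\kappa$, there is $h\in\mathcal F_n(\kappa)$ such that $h^p$ is not convex for any $p\in\,]0,c\kappa^3]$.*
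- (ii) *Every $h\in\mathcal F_n(\kappa)$ has a convex rescaling with $\|x\|^{C\kappa^\sigma}=O(F(x))$ as $x\to0$.*
- (iii) *Let $\epsilon>0$; if $n\ge4$, $\epsilon=0$ is also allowed. There is $c_\epsilon>0$ such that, for all large $\kappa$, some $h\in\mathcal F_n(\kappa)$ has the property that every convex rescaling satisfies $F(x)=O(\|x\|^q)$ as $x\to0$, with $q=c_\epsilon\kappa^{\sigma-\epsilon}$.*

*Proof* The first claim of (i), and (ii), follow from Propositions 3.1 and 3.2 and from (2.3).

For the lower bounds, fix $N$ and apply Proposition 3.3 with the largest $k$ such that $2LN^{2k}\le\kappa$. Then $1/\rho\ge\kappa/(2LN^2)$. With $N=4$, Lemma 3.2 gives the second claim of (i). Furthermore, $\mu|E|$ is a constant multiple of $\rho^{-\theta}$, where
$$\theta=1+\frac{\ln m}{2\ln N}.$$
For $n=2$, $m=(N/2)^3$ and $\theta\to5/2$ as $N\to\infty$. For $n=3$, $m=(N/2)^4$ and $\theta\to3$. For $n\ge4$, the choice $N=32$ gives $m=N^4$ and $\theta=3$. Lemma 3.2 now yields (iii). $\square$

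The following consequence should be compared with the linear rate in Remark 3.1(ii).

**Corollary 3.2** *Let $h$ and $q>2$ be as in Theorem 3.1(iii), and let $F$ be any convex rescaling of $h$. Apply Algorithm 1 to $F(y)-F(x)$ on $\mathbb R^n$, with $x^1\ne0$ and $\{\beta_k\}_k$ bounded. Then $\|x^k\|\ge c'k^{-1/(q-2)}$ for some $c'>0$ and all $k$.*

*Proof* We have $x^k=x^{k+1}+\beta_k\xi$ with $\xi\in\partial F(x^{k+1})$, and $\langle\xi,x^{k+1}\rangle\ge0$. So $\|x^k\|$ is nonincreasing. Every $\xi\in\partial F(x)$ satisfies $\|\xi\|\|x\|\le\max\{F(y):\|y\|\le2\|x\|\}$, and $\partial F(0)=\{0\}$. Hence, for a constant $C'$,
$$\|x^k\|\le\|x^{k+1}\|\big(1+C'\|x^{k+1}\|^{q-2}\big).$$
In particular, no iterate is zero. Bernoulli's inequality gives $\|x^{k+1}\|^{2-q}\le\|x^k\|^{2-q}+(q-2)C'$, and we sum over $k$. $\square$

## 4 Examples of Equilibrium Problems Without Well-Conditioned Convex Models

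A bifunction can be made convex in other ways than by rescaling, for instance by linearization. In this section we allow every replacement which gives the correct solutions on segments. Some requirement of this kind is necessary: on a single feasible set with solution $\bar x$, one could simply take $\|y-\bar x\|^2-\|x-\bar x\|^2$.

**Definition 4.1** Let $\Omega$ be $\mathbb R^n$ or an open ball centered at the origin. A *convex model* of $f$ on $\Omega$ is a bifunction $g:\Omega\times\Omega\to\mathbb R$ such that $g(x,x)=0$ and $g(x,\cdot)$ is convex for all $x$, and $S(C,g)=S(C,f)$ for every closed segment $C\subset\Omega$.

For $f_h$ with $h$ differentiable and strongly quasiconvex, this covers $F(y)-F(x)$ for every convex rescaling $F$, and $\alpha(x)\langle\nabla h(x),y-x\rangle$ for every positive function $\alpha$. We write $\gamma'$ and $\eta'$ for the constants of a model in (A4) and (A5).

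**Proposition 4.1** *Suppose that $f$ satisfies (A1)–(A6) on $\mathbb R^n$ and that each $f(x,\cdot)$ has a $\kappa\gamma$-Lipschitz gradient, $\kappa\ge1$. Then $f$ has a convex model on $\mathbb R^n$ which satisfies (A1)–(A5) with $\eta'\le3\kappa\gamma'$.*

*Proof* Let $P(x)$ be the gradient of $f(x,\cdot)$ at $x$, and put
$$g(x,y)=\langle P(x),y-x\rangle+\frac\gamma2\|y-x\|^2.$$
By the observation after (2.2), $g$ is a convex model. It satisfies (A4) with $\gamma'=\gamma$.

By (2.2), $f(x,y)\le0$ implies $g(x,y)\le0$. The open set $\{f(x,\cdot)<0\}$ thus lies in the interior of the ball $\{g(x,\cdot)\le0\}$, so $f(x,y)<0$ implies $g(x,y)<0$. Hence $g$ inherits (A2).

If $\|z-y\|=\|x-y\|$, linearizing the three terms of (A5) for $f$ gives $\langle P(x)-P(y),z-y\rangle\le(3\kappa\gamma+2\eta)\|x-y\|^2$. So $P$ is $(3\kappa\gamma+2\eta)$-Lipschitz, and $g$ is continuous. Finally,
$$g(x,z)-g(x,y)-g(y,z)=\langle P(x)-P(y)+\gamma(y-x),z-y\rangle,$$
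which gives (A5) with $\eta'=(3\kappa\gamma+2\eta+\gamma)/2\le3\kappa\gamma$. $\square$

For the lower bounds, let $D(x;v)$ be the directional derivative of $g(x,\cdot)$ at $x$, and put $a(r):=D(re_n;e_n)$ for $r>0$. No regularity of $g$ in its first argument is assumed.

**Lemma 4.1** *Let $h$ be differentiable and strongly quasiconvex on $\mathbb R^n$, with minimizer $0$. Let $g$ be a convex model of $f_h$ on $\Omega$ which satisfies (A5). Then, within $\Omega$:*

- (a) *$D(x;y-x)\le g(x,y)\le D(y;y-x)+2\eta'\|y-x\|^2$.*
- (b) *For $x\ne0$ there is $\alpha(x)>0$ such that $D(x;v)=\alpha(x)\langle\nabla h(x),v\rangle$ when $\langle\nabla h(x),v\rangle\ge0$. For all other $v$, $D(x;v)<0$.*
- (c) *$0<a(r)\le a(r')+2\eta'(r'-r)$ for $0<r\le r'$.*

*Proof* (a) The first inequality is convexity. Let $v=y-x$ and $z=(x+y)/2$. Convexity and (A5) give
$$2g(x,z)\le g(x,y)\le g(x,z)+g(z,y)+\eta'\|v\|^2/2.$$
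Therefore
$$g(x,y)\le2g(z,y)+\eta'\|v\|^2,\qquad g(x,z)\le g(z,y)+\eta'\|v\|^2/2.$$
Put $v_j=2^{-j}v$, with $j$ large. Apply the first inequality $j$ times, and then the second one to the segment $[y-v_j,y+v_j]$:
$$g(x,y)\le2^jg(y-v_j,y)+(2-2^{1-j})\eta'\|v\|^2\le2^jg(y,y+v_j)+2\eta'\|v\|^2.$$
Now let $j\to\infty$.

(b) If $\langle\nabla h(x),v\rangle<0$, then $x$ is not a solution on a short segment issuing from $x$ in the direction $v$. So $D(x;v)<0$. Hence every subgradient of $g(x,\cdot)$ at $x$ is a positive multiple of $\nabla h(x)\neq0$. Since $D(x;\cdot)$ is the support function of the compact set of these subgradients, we may take for $\alpha(x)$ the largest multiplier.

(c) Positivity follows from (b) and (2.2). The other inequality follows from (a). $\square$

We now make the normals of the level sets oscillate along the $x_n$-axis. Let $d=1$, and fix a smooth compactly supported function $\psi$ with $\psi(\tau)=\tau$ on $[-1,1]$ and $|\psi''|\le1/4$. Take $b\ge1$ and an interval $I=[r_1,r_2]$, $r_1<r_2$, contained in an open interval $I'\subset\,]0,+\infty[$. Let $\chi_I$ be a smooth function with values in $[0,1]$, equal to $1$ on $I$ and compactly supported in $I'$. For a positive integer $J$ and $\delta=|I|/J$, define
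$$V(\tau,\nu)=(b\delta)^2\,\psi\Big(\frac\tau{b\delta}\Big)\,\chi_I(\sqrt\nu)\,\cos\frac{\pi(\sqrt\nu-r_1)}\delta,\tag{4.1}$$
with $V=0$ for $\nu\le0$. As $J\to\infty$ with the other data fixed,
$$\nabla V=O(\delta),\quad|V_{\tau\tau}|\le\frac14,\quad|V_{\tau\nu}|\le\frac{C_0b}{\sqrt\nu}+O(\delta),\quad|V_{\nu\nu}|\le\frac{C_0b^2}\nu+O(\delta),\tag{4.2}$$
where $C_0$ depends only on $\psi$. By Lemma 2.2(c), $\nu+V$ is a profile with slope $1/2$ for large $J$.

**Lemma 4.2** *Let $1\le s\le b$, $Q(x)=s^2x_1^2+x_2^2+\dots+x_n^2$ and $\lambda=sb/(8r_2)$. For all large $J$, the following holds. If $h,g,\Omega$ are as in Lemma 4.1, $r_2e_n\in\Omega$, and $h(x)=Q(x)+V(sx_1,Q(x))$ whenever $\sqrt{Q(x)}\in I'$, then*
$$a(r_1)\le e^{-\lambda|I|}a(r_2)+4\eta'/\lambda.\tag{4.3}$$

*Proof* For $0\le i<J$, put
$$r=r_1+i\delta,\quad x=re_n,\quad z=(r+\delta)e_n,\quad u=(-1)^{i+1}\frac\delta4e_1,\quad y=x+u.$$
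We have $|sy_1|\le b\delta/4$ and $\sqrt{Q(y)}=r+O(\delta^2)\in I$. Hence, uniformly in $i$,
$$\partial_1h(y)=2s^2y_1(1+V_\nu)+sV_\tau=(-1)^is\delta\Big(b-\frac s2+o(1)\Big).$$
For large $J$ this gives $\langle\nabla h(y),u\rangle<0$, so $D(y;u)<0$.

Since $V(0,\cdot)=0$, we have $\nabla h(z)=2z+(-1)^{i+1}sb\delta\,e_1$. For large $J$, Lemma 4.1(b) then gives
$$D(z;z-y)=\Big(1-\frac{sb\delta}{8(r+\delta)}\Big)\delta\,a(r+\delta)\le(1-\lambda\delta)\,\delta\,a(r+\delta),$$
with $\lambda\delta<1$. These requirements on $J$ do not involve $g$. By (A5) and Lemma 4.1(a),
$$\delta\,a(r)\le g(x,z)\le D(y;u)+D(z;z-y)+3\eta'\big(\|u\|^2+\|z-y\|^2\big).$$
The last parenthesis equals $9\delta^2/8$. Thus $a(r)\le(1-\lambda\delta)a(r+\delta)+4\eta'\delta$. Combining these $J$ inequalities gives (4.3). $\square$

The first example shows that Proposition 4.1 is optimal up to a constant factor.

**Theorem 4.1** *There is an absolute constant $c>0$ such that, for $n\ge2$ and all large $\kappa$, some $h\in\mathcal F_n(\kappa)$ has the following property. Every convex model of $f_h$, on any $\Omega$, which satisfies (A2), (A4) and (A5) has $\eta'\ge c\kappa\gamma'$. In particular, no such model satisfies (A6).*

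*Proof* Take $s=b\ge8$, $I=[5/4,7/4]$, $I'=\,]1,2[$ and $J$ large. Then $\lambda=b^2/14\ge4$. Let $h_0$ be generated by $\nu+V$, and put $h(x)=h_0(bx_1,x_2,\dots,x_n)$. This change of variables does not decrease distances, so $h$ is strongly quasiconvex with modulus $1/2$.

For $1\le Q\le4$,
$$\nabla^2h[w]=(1+V_\nu)\nabla^2Q[w]+\nabla^2V\big[(bw_1,\langle\nabla Q,w\rangle)\big].$$
On the support of the perturbation we have $x_1=O(\delta)$, so $\|\nabla Q\|\le5$ there for large $J$. By (4.2) and (2.5), $\nabla h$ is $C_1b^2$-Lipschitz with $C_1$ absolute. We choose $b^2=\kappa/(2C_1)$, so that $h\in\mathcal F_n(\kappa)$.

Let $g$ be a convex model satisfying (A5), and put $A_j=2^ja(\frac54 2^{-j})$ for large $j$. The function $4^jh(2^{-j}\,\cdot)$ agrees with $h$ on $\{Q\le4\}$. Its bifunction has the convex model $4^jg(2^{-j}\,\cdot,2^{-j}\,\cdot)$, with the same $\eta'$. Lemmas 4.2 and 4.1(c) give
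$$A_j\le e^{-\lambda/2}\,2^ja\big(\tfrac742^{-j}\big)+\frac{4\eta'}\lambda\le e^{-\lambda/2}\Big(2A_{j-1}+\frac32\eta'\Big)+\frac{4\eta'}\lambda\le\frac{A_{j-1}}2+\frac{6\eta'}\lambda.$$
Hence
$$\limsup_{j\to\infty}A_j\le12\eta'/\lambda=168\,\eta'/b^2.\tag{4.4}$$

Now assume (A2) and (A4). The origin is a solution on $[0,x]$, so $g(0,x)\ge0$ and therefore $g(x,0)\le0$. Then (2.1) gives $D(x;-x)\le-\gamma'\|x\|^2/2$. Since $D(x;x)\ge-D(x;-x)$, we get $a(r)\ge\gamma'r/2$, and so $A_j\ge5\gamma'/8$. By (4.4), $\eta'\ge b^2\gamma'/300$. $\square$

The second example shows that, with any less regularity, the theorem of [13] covers problems which have no convex model of Lipschitz type.

**Theorem 4.2** *Let $n\ge2$, and let $\omega:\,]0,+\infty[\,\to\,]0,+\infty[$ be nondecreasing with $\omega(t)/t\to+\infty$ as $t\to0$. There is a compactly supported $C^1$ function $v$ on $\mathbb R^n$, with $\|\nabla v(x)-\nabla v(y)\|\le\omega(\|x-y\|)$ for $x\ne y$, such that $h=\|\cdot\|^2+v$ has the following properties.*

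- (i) *$f_h$ satisfies (A1)–(A6) on $\mathbb R^n$ with $\gamma=1/2$, and its solution is $0$.*
- (ii) *No convex model of $f_h$, on any $\Omega$, satisfies (A5). In particular, no strictly increasing transformation makes $h$ convex near $0$.*

*Proof* For $i,j\ge1$, consider the disjoint intervals
$$I'_{ij}=\,\big]2^{-i}(1+2^{-j}),\,2^{-i}(1+2^{1-j})\big[\ \subset\ ]0,1[,$$
and let $I_{ij}$ be the closed middle third of $I'_{ij}$. Define $V_{ij}$ by (4.1) with $b=j/|I_{ij}|$, take $s=1$, and put $v_{ij}(x)=V_{ij}(x_1,\|x\|^2)$.

By (4.2), there is a constant $B_{ij}$, independent of $J$, such that
$$\|\nabla v_{ij}(x)-\nabla v_{ij}(y)\|\le B_{ij}\min\{\|x-y\|,1/J\}.$$
Choose $t_0>0$ such that $B_{ij}t\le2^{-i-j}\omega(t)$ for $t\le t_0$. If $J\ge1/t_0$, monotonicity of $\omega$ bounds the right-hand side by $2^{-i-j}\omega(\|x-y\|)$. Increase $J$ so that $\nu+V_{ij}$ is a profile with slope $1/2$, Lemma 4.2 applies, and the $C^1$ norm of $v_{ij}$ is at most $2^{-i-j}$. Then $v=\sum_{i,j}v_{ij}$ has the stated regularity. Lemma 2.1 and Remark 3.1(ii) give (i).

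Suppose that $g$ is a convex model on $\Omega$ which satisfies (A5). Fix $i$ with $2^{1-i}e_n\in\Omega$. By Lemma 4.1(c), $a$ is bounded on $]0,2^{1-i}]$ by some $\bar a$. For the interval $I_{ij}$ we have $\lambda\ge\lambda|I_{ij}|\ge j/8$. Lemmas 4.1(c) and 4.2 therefore give
$$0<a(2^{-i})\le e^{-j/8}\,\bar a+\frac{32\eta'}j+2^{2-i-j}\eta'\qquad\text{for all }j\ge1.$$
The right-hand side tends to zero as $j\to\infty$, a contradiction.

Finally, if $\varphi$ were strictly increasing and $\varphi\circ h$ convex near $0$, then $\varphi(h(y))-\varphi(h(x))$ would be a convex model on a small ball, and it would satisfy (A5). $\square$

## References

1. Alves, M.M., Grad, S.-M., Pinta, T.: On the hybrid proximal extragradient and Tseng's modified forward-backward-forward algorithms in set-constrained and composite strongly quasiconvex optimization. arXiv:2612.18525 (2026)
2. Avriel, M., Diewert, W.E., Schaible, S., Zang, I.: Generalized Concavity. Plenum Press, New York (1988)
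3. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
4. Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Am. Math. Soc. **362**, 3319–3363 (2010)
5. Connell, C., Rasmusen, E.: Concavifying the quasiconcave. J. Convex Anal. **24**, 1239–1262 (2017)
6. de Finetti, B.: Sulle stratificazioni convesse. Ann. Mat. Pura Appl. **30**, 173–183 (1949)
7. de Leeuw, K., Mirkil, H.: A priori estimates for differential operators in $L_\infty$ norm. Illinois J. Math. **8**, 112–124 (1964)
8. Després, L.M., Pischke, N.: On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces. arXiv:2606.27563 (2026)
9. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
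10. Fenchel, W.: Convex Cones, Sets and Functions. Lecture notes, Princeton University (1953)
11. Grad, S.-M., Lara, F., Marcavillaca, R.T.: Relaxed-inertial proximal point algorithms for nonconvex equilibrium problems with applications. J. Optim. Theory Appl. **203**, 2233–2262 (2024)
12. Grad, S.-M., Lara, F., Marcavillaca, R.T.: Strongly quasiconvex functions: what we know (so far). arXiv:2410.23055 (2024)
13. Iusem, A., Lara, F.: Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems. J. Optim. Theory Appl. **193**, 443–461 (2022)
14. Kannai, Y.: Concavifiability and constructions of concave utility functions. J. Math. Econ. **4**, 1–56 (1977)
15. Krylov, N.V.: A note on quasi-convex functions. arXiv:1711.07105 (2017)
16. Lara, F.: On strongly quasiconvex functions: existence results and proximal point algorithms. J. Optim. Theory Appl. **192**, 891–911 (2022)
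17. Mas-Colell, A.: The Theory of General Economic Equilibrium: A Differentiable Approach. Cambridge University Press, Cambridge (1985)
18. Mastroeni, G.: On auxiliary principle for equilibrium problems. In: Daniele, P., Giannessi, F., Maugeri, A. (eds.) Equilibrium Problems and Variational Models, pp. 289–298. Kluwer, Dordrecht (2003)
19. Muu, L.D., Quoc, T.D.: Regularization algorithms for solving monotone Ky Fan inequalities with application to a Nash–Cournot equilibrium model. J. Optim. Theory Appl. **142**, 185–204 (2009)
20. Polyak, B.T.: Existence theorems and convergence of minimizing sequences in extremum problems with restrictions. Sov. Math. Dokl. **7**, 72–75 (1966)
21. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
22. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515 (1983)
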